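# Quantum Advantage in Locally Differentially Private Hypothesis Testing Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis testing from classical data that are released through a classical or a quantum $\epsilon$-locally differentially private mechanism. The best classical error exponent is given by a finite optimization over extremal mechanisms. We prove that the quantum optimum has no computable description. For every fixed $\epsilon$ above an absolute constant, no algorithm can decide from the hypotheses whether a quantum advantage exists, in either symmetric or asymmetric testing. The dimension needed to obtain an advantage has no computable bound either. We also show that, for every $\epsilon>0$, an advantage in both exponents occurs already for two simple hypotheses on three symbols. In asymmetric testing, this advantage holds even against fully interactive classical protocols.

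## I. Introduction

Local differential privacy (LDP) requires each data provider to randomize its data before a collector sees them. The best accuracy compatible with a given privacy level is the optimal privacy-utility trade-off (PUT).

For classical mechanisms this optimization is well understood. Every LDP mechanism is a post-processing of an extremal mechanism with finitely many outputs [1]–[3]. The classical PUT for any finite list of hypotheses can therefore be computed. For two hypotheses and an $f$-divergence utility, this takes polynomial time [4].

Under quantum LDP (QLDP), a provider may encode its classical datum in a quantum state. Yoshida and Hayashi [5] proved that this is useless for binary data, and Yoshida [6] showed that essentially quantum mechanisms exist on all larger alphabets. Nam, Park, Lee, and Bae [1] found the first advantage in hypothesis testing, for smoothed point masses on $3$ to $9$ symbols. For the same hypotheses, Yoshida [7] determined the quantum PUT to leading order as $\epsilon\to0$ on every alphabet. Jung, Nam, and Lee [8] obtained an advantage from shared entanglement and classical messages.

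The paper [1] ends by asking for a characterization of the quantum PUT, possibly through quantum extremal mechanisms, that would tell when an advantage exists. We show that no algorithmic characterization is possible for general hypotheses. From a Turing machine we construct a testing problem for which randomized response is the best classical mechanism. If the machine runs forever, randomized response is *exactly* optimal among all quantum mechanisms. If it halts, a quantum mechanism does better.

The hardness comes from $\mathrm{MIP}^*=\mathrm{RE}$ [9], in the form of quantum graph coloring [10]–[12]. The main difficulty is exactness. An approximate reduction would leave room for a tiny advantage when the machine does not halt. We remove that room with a rigidity theorem for randomized response, whose errors are linear in the lost utility and independent of the dimension.

Such care is needed, because advantages arise in very simple problems. The advantages in [1], [7], [8] involve several hypotheses. We show that two suffice, at every privacy level.

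Sections II and III give the background and the model, and Section IV states the results. Section V constructs the hypotheses and the quantum mechanism. Section VI gives the converse. The theorems are proved in Section VII and the supporting statements in Section VIII. Section IX concludes.

## II. Preliminaries

### A. Notations

Hilbert spaces are finite dimensional, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. A PVM is a family of orthogonal projections summing to $I$. We write $t=e^\epsilon$, and $\mathbf e_x$ for the point mass at $x$. Probability vectors are identified with diagonal states.

For $A>0$ with eigenvalues $a_j$, and Hermitian $X$ written in an eigenbasis of $A$, the Bogoliubov–Kubo–Mori Fisher information is
$$g_A(X)=\sum_{j,l}\frac{\log a_j-\log a_l}{a_j-a_l}\,|X_{jl}|^2 .$$
The quotient is read as $1/a_j$ when $a_j=a_l$. Comparing the logarithmic, geometric and harmonic means gives
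$$g_A(X)\le \mathrm{Tr}(A^{-1/2}XA^{-1/2}X)\le \mathrm{Tr}(XA^{-1}X).\tag{1}$$
The function $g$ is homogeneous and jointly convex [13], so
$$g_{A+B}(X+Y)\le g_A(X)+g_B(Y).\tag{2}$$

### B. Quantum local differential privacy

**Definition 1.** An $\epsilon$-QLDP mechanism on a finite alphabet $\mathcal X$ is a family of states $T=(T_x)_{x\in\mathcal X}$ with $T_x\le tT_y$ for all $x,y$. It is classical, or $\epsilon$-LDP, if all $T_x$ are diagonal.

The states have a common support, so we take them to be invertible. For $s\in\mathbb R^{\mathcal X}$ we put $T_s=\sum_xs_xT_x$, and likewise for other families indexed by $\mathcal X$.

### C. Hypothesis testing

The error exponents are expressed through
$$D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma),\qquad C(\rho,\sigma)=-\log\min_{0\le\alpha\le1}\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}.$$
The next lemma relates both to $g$. Its inequality is a form of a result of Beigi, Hirche, and Tomamichel [14]. A proof is included in Section VIII-A.

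**Lemma 1.** For invertible states $\rho,\sigma$, let $J(\lambda)=g_{\sigma+\lambda(\rho-\sigma)}(\rho-\sigma)$. Then $D(\rho\|\sigma)=\int_0^1(1-\lambda)J(\lambda)\,d\lambda$. For each $\alpha\in(0,1)$ there is a weight $\psi_\alpha\ge0$, independent of the states, such that
$$1-\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}\le\int_0^1\psi_\alpha(\lambda)J(\lambda)\,d\lambda ,$$
with equality for commuting states.

### D. Quantum colorings

Let $G=(V,\mathcal E)$ be a graph. Assign to each vertex $i$ a PVM $(E_{i,a})_{a\in\mathbb Z_3}$ on $\mathbb C^n$. The *error* of this assignment is
$$\frac1n\sum_{ij\in\mathcal E}\sum_a\mathrm{Tr}(E_{i,a}E_{j,a}).$$
An assignment with error zero is a *quantum coloring*. We use the following known consequence of [9] and the gap-preserving reductions to three-coloring [11], [12], which build on [10].

**Fact 2.** An algorithm maps each Turing machine to a graph $G$ and a rational $\kappa>0$ with the following properties. If the machine halts, $G$ has a quantum coloring. Otherwise, every assignment in every dimension has error at least $\kappa$.

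Some graph has a quantum coloring but no classical three-coloring, since otherwise Fact 2 would decide halting. By taking a disjoint union with one such graph, we assume that $G$ is never classically three-colorable.

## III. Problem formulation

Each provider holds an independent sample from an unknown distribution $P$ on $\mathcal X$ and applies the same mechanism $T$. The collector measures the resulting copies of $T_P$ jointly.

An *asymmetric test* consists of a finite null set $\mathcal N$ and an alternative $Q$. A *symmetric test* consists of a finite set $\mathcal P$ of distributions. Their optimal error exponents are [15], [16]
$$A(T)=\min_{P\in\mathcal N}D(T_P\|T_Q),\qquad S(T)=\min_{P\ne P'\in\mathcal P}C(T_P,T_{P'}).$$

The quantum PUTs $A_{\rm Q},S_{\rm Q}$ are the suprema over $\epsilon$-QLDP mechanisms of all dimensions. The classical PUTs $A_{\rm C},S_{\rm C}$ are the suprema over $\epsilon$-LDP mechanisms. A test has a *quantum advantage* if its quantum PUT is strictly larger than its classical PUT. This is the model of [1] with general hypotheses.

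## IV. Summary of main results

**Theorem 3.** There is an absolute constant $\epsilon_0$ such that the following holds for each fixed $\epsilon\ge\epsilon_0$. An algorithm maps each Turing machine to an asymmetric test, a symmetric test, and a rational $\beta>0$. All the distributions are rational and have full support.

1. If the machine does not halt, then $A_{\rm Q}=A_{\rm C}$ and $S_{\rm Q}=S_{\rm C}$.
2. If it halts, then $A_{\rm Q}\ge(1+\beta)A_{\rm C}$ and $S_{\rm Q}\ge(1+\beta)S_{\rm C}$.

In both cases the classical PUTs are positive. They are attained by $14$-ary randomized response applied to a function of the datum.

**Corollary 4.** Fix $\epsilon\ge\epsilon_0$ and either kind of test.

1. The existence of a quantum advantage is undecidable.
2. No computable function of the test bounds the least dimension in which an advantage occurs.
3. If $\epsilon$ is computable, no algorithm approximates the quantum PUT to a requested precision.

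The second theorem identifies the smallest problems with an advantage. By [5], the alphabet size cannot be reduced.

**Theorem 5.** For every $\epsilon>0$ and every alphabet with at least three symbols, there are distributions $P,Q$ and an $\epsilon$-QLDP mechanism $T$ such that
$$D(T_P\|T_Q)>\sup_{q}D(q_P\|q_Q),\qquad C(T_P,T_Q)>\sup_qC(q_P,q_Q),$$
where $q$ ranges over all $\epsilon$-LDP mechanisms.

**Remark 1.** Classical interaction cannot close the first gap. We use the standard factorization of transcripts (see, e.g., [17]). In an $\epsilon$-private protocol with $n$ providers and any number of rounds, a transcript $y$ has probability $\prod_if_i(x_i,y)$ given the data. Its log-likelihood ratio is therefore
$$\sum_i\log\frac{\sum_xP_xf_i(x,y)}{\sum_xQ_xf_i(x,y)}.$$
Under $P$, the mean of the $i$th term is the relative entropy of the $\epsilon$-LDP mechanism $x_i\mapsto y$ obtained by drawing the other data from $P$. The total is at most $nA_{\rm C}$. Hence no such protocol with vanishing type I error has exponent above $A_{\rm C}$.

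## V. Proposed hypotheses and QLDP mechanism

### A. Alphabet and randomized response

Fix $G$ from Fact 2. The alphabet has two special symbols, $0$ and $1$, and the *ordinary* symbols
$$x=(i,\tau,a,b)\in V\times\mathbb F_2^2\times\mathbb Z_3\times\mathbb F_2^2 .$$
We call $\tau$ the *type* of $x$, $(i,\tau)$ its *context*, $(a,b)$ its *row*, and $b+\tau$ its *column*. Each special symbol forms its own row and belongs to every context. Thus there are $14$ rows, and each context has exactly one symbol in each row.

Ordinary symbols $(i,\tau,a,b)$ and $(j,\tau',a',b')$ *conflict* if their rows differ and at least one of the following holds:

- their columns differ;
- $i=j$ and $a\ne a'$;
- $ij\in\mathcal E$ and $a=a'$.

In addition, $1$ conflicts with every ordinary symbol. Any two distinct nonzero symbols of one context conflict.

In the proof of Theorem 3, $q$ denotes randomized response on the row:
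$$q_x(z)=\begin{cases}tp&\text{if }x\text{ lies in row }z,\\ p&\text{otherwise,}\end{cases}\qquad p=\frac1{t+13}.$$

### B. Choice of hypotheses

Fix an integer $\bar t\ge t$. A rational $\eta\in(0,1]$ will be chosen in Proposition 9. Put $\gamma=\eta/(3\bar t)$. For a distribution $\pi$, write
$$\hat\pi=(1-\gamma)\mathbf e_0+\gamma\pi .$$

List the conflicting pairs as $\{x_j,y_j\}$, $1\le j\le m$, with $x_j$ ordinary. Choose $x_j'$ with the same vertex and row as $x_j$ but a different type. Define
$$s_j=\mathbf e_{x_j}-\mathbf e_{y_j}+\eta(\mathbf e_{x_j}-\mathbf e_{x_j'}).$$
The last term is invisible to $q$. It rewards a mechanism that distinguishes symbols in the same row.

Let $\pi_0$ give mass $1/13$ to each nonzero row. Obtain $\pi_j$ from $\pi_0$ by moving mass $j/(13(m+1))$ between two nonzero rows that contain neither $x_j$ nor $y_j$. Within each row the mass is uniform. For a small rational $\delta>0$, the two tests are
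$$\mathcal N=\{\hat\pi_0+\delta s_j\}_{j=1}^m,\quad Q=\hat\pi_0,\qquad\text{and}\qquad \mathcal P=\bigcup_{j=1}^m\{\hat\pi_j,\ \hat\pi_j+\delta s_j\}.\tag{3}$$
We take $\delta$ so small that $\pi_0+(\delta/\gamma)s_j$ and $\pi_j+(\delta/\gamma)s_j$ are positive on all nonzero symbols. Then every point on the segment joining the $j$th pair of either test has the form $\hat\pi$.

Under $q$, the two members of such a pair differ in exactly two outputs, and the probabilities of those outputs do not depend on $j$. Hence all pairs in the first test have the same relative entropy $D_*>0$. All $m$ designated pairs in the second have the same Chernoff information $C_*>0$.

The distributions $q_{\hat\pi_j}$ are pairwise $\Omega(\gamma/m)$ apart in total variation, whereas $C_*=O(t\delta^2)$. We can therefore compute a $\delta$ for which every other pair $P,P'\in\mathcal P$ satisfies
$$1-\sum_z\sqrt{q_P(z)q_{P'}(z)}\ge4(1-e^{-C_*}).\tag{4}$$
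It follows that $A(q)=D_*$ and $S(q)=C_*$.

### C. Proposed QLDP mechanism

Suppose that $G$ has a quantum coloring on $\mathbb C^n$. Taking the direct sum over cyclic shifts of the colors, we may assume $\mathrm{Tr}E_{i,a}=n/3$.

On $\mathbb C^2\oplus(\mathbb C^4\otimes\mathbb C^n)$, let $\Phi_0,\Phi_1$ be the coordinate projections of the first summand. For an ordinary symbol put
$$\Phi_{(i,\tau,a,b)}=0\oplus\big(|b+\tau\rangle\langle b+\tau|\otimes E_{i,a}\big).$$
Define
$$B=p\Big(I_2\oplus\tfrac3nI\Big),\qquad T^*_x=B+(t-1)B\Phi_x .$$
We have $\mathrm{Tr}B=14p$, $\mathrm{Tr}(B\Phi_x)=p$, and $B\le T^*_x\le tB$. Thus $T^*$ is an $\epsilon$-QLDP mechanism.

**Proposition 6.** For each $j$, some measurement turns $T^*$ into a classical mechanism $q'$ such that, for all distributions $\pi$,
$$g_{q'_{\hat\pi}}(q'_{s_j})\ge(1+\eta/2)\,g_{q_{\hat\pi}}(q_{s_j}).$$

## VI. Converse: Optimality of randomized response

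Let $T$ be any $\epsilon$-QLDP mechanism on the alphabet above. Put
$$\xi=T_0^{1/2},\qquad M_x=\xi^{-1}T_x\xi^{-1},\qquad\langle X,Y\rangle=\mathrm{Tr}(\xi X\xi Y).$$
On Hermitian matrices this is an inner product. It is nonnegative on pairs of positive matrices, and $|\langle X,Y\rangle|\le\|X\xi\|_2\|Y\xi\|_2$. Also $M_0=I$ and $\langle X,M_x\rangle=\mathrm{Tr}(XT_x)$.

We compare $T$ with $q$ through the quadratic form
$$F(s)=\langle M_s,M_s\rangle-g_{q_0}(q_s).$$
For a context $c$, let
$$\Gamma_c=-\frac1{(t-1)^2}\sum_{\{x,y\}}F(\mathbf e_x-\mathbf e_y),$$
where the sum runs over pairs of distinct nonzero symbols of $c$.

From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ can be computed from $G,\kappa,\bar t$. They do not depend on $T$, its dimension, $\eta$, or $\gamma$.

The first step shows that a context with small $\Gamma_c$ is close to randomized response.

**Proposition 7.** There is an absolute constant $t_0$ such that, for $t\ge t_0$, every context has $\Gamma_c\ge0$. Moreover, there is a PVM $(R_{c,z})$, indexed by rows, such that for all $x\in c$ and all $z$ the quantities
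$$\|[R_{c,z},\xi]\|_2^2,\qquad\Big\|\Big(M_x-\sum_{z'}\frac{q_x(z')}{q_0(z')}R_{c,z'}\Big)\xi\Big\|_2^2,\qquad|\mathrm{Tr}(R_{c,z}T_x)-q_x(z)|\tag{5}$$
are $O(\Gamma_c)$. The PVM is diagonal if $T$ is classical.

Set $\epsilon_0=\log t_0$ and assume $t\ge t_0$. For an ordinary symbol $x$ with context $c$ and row $z$, write $R_x=R_{c,z}$. Let
$$\Gamma=\sum_c\Gamma_c,\qquad\nu=\sum_{\{x,y\}}\langle R_x,R_y\rangle,\qquad\Delta=\Gamma+\nu ,$$
where $\nu$ sums over conflicting ordinary symbols in different contexts.

Call $T$ *obstructed* if it is classical, or if every assignment of dimension at most that of $T$ has error at least $\kappa$. The second step shows that, for such a mechanism, all contexts use nearly the same PVM.

**Proposition 8.** If $T$ is obstructed, then $\|(R_{c,z}-R_{c',z})\xi\|_2^2=O(\Delta)$ for all $c,c',z$.

The last step turns these estimates into an exact inequality. Some conflicting pair loses $\Omega(\Delta)$, while the reward is only $O(\eta\Delta)$.

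**Proposition 9.** One can compute $\eta$ from $G,\kappa,\bar t$ so that the following holds. For every obstructed $T$ there is an index $j$ such that, for all distributions $\pi$,
$$g_{T_{\hat\pi}}(T_{s_j})\le g_{q_{\hat\pi}}(q_{s_j}).$$

## VII. Proofs of the main results

### A. Proof of Theorem 3

Use the tests (3). If $T$ is obstructed, apply Lemma 1 to the pair given by Proposition 9. This yields $A(T)\le D_*$ and $S(T)\le C_*$.

Classical mechanisms are always obstructed, so $A_{\rm C}=D_*$ and $S_{\rm C}=C_*$. If the machine does not halt, every mechanism is obstructed, and the quantum PUTs have the same values.

Suppose that the machine halts. Proposition 6, Lemma 1 and data processing give $A(T^*)\ge(1+\eta/2)D_*$. They also show that on each designated pair of $\mathcal P$, and for each $\alpha$, the quantity $1-\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}$ under $T^*$ is at least $1+\eta/2$ times its value under $q$.

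Now use the mechanism $\frac12T^*\oplus\frac12q$. By the preceding bound and (4), every pair in $\mathcal P$ satisfies
$$1-e^{-C}\ge(1+\eta/4)(1-e^{-C_*}).$$
Convexity of $-\log(1-u)$ gives $C\ge(1+\eta/4)C_*$. Take $\beta=\eta/4$. ∎

### B. Proof of Corollary 4

Part 1 is immediate. Part 3 follows because $\beta$, $D_*$ and $C_*$ are computable and positive.

For part 2, suppose that a dimension bound $d$ were computable. If the machine halts, some mechanism of dimension at most $d$ has an advantage and so is not obstructed. Hence the machine halts if and only if some assignment of dimension at most $d$ has error below $\kappa$. This is a first-order statement over the reals, so it is decidable by Tarski's theorem, a contradiction. ∎

### C. Proof of Theorem 5

Splitting a symbol in the same proportions under both hypotheses changes neither PUT. We therefore use three symbols, ordered as $(0,+,-)$. Put
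$$\mu=\max\Big\{0,\frac{t-2}{2(t-1)}\Big\},\qquad Q=(1-2\mu,\mu,\mu),\qquad s=(0,1,-1),$$
$$J_0=\frac{(t-1)^2}{(1+\mu(t-1))(t-\mu(t-1))},\qquad \ell=J_0\,(2\mu-1,\ 1-\mu,\ 1-\mu).$$
The entries of $\ell$ sum to $J_0$.

*Classical bound.* For $u\in\{1,t\}^3$,
$$\frac{(s\cdot u)^2}{Q\cdot u}\le\ell\cdot u.\tag{6}$$
Equality holds at the four points with $u_+\ne u_-$. At the other points the left side vanishes, and the choice of $\mu$ makes the right side nonnegative. By convexity and homogeneity, (6) holds for the likelihood vector of any output of an $\epsilon$-LDP mechanism $q$. Summing over outputs gives $g_{q_Q}(q_s)\le J_0$.

*A qubit block that violates the bound.* Consider the Wigner–Yanase information
$$g^{\rm W}_A(X)=\sum_{j,l}\frac{4|X_{jl}|^2}{(\sqrt{a_j}+\sqrt{a_l})^2}\le g_A(X).$$
With Pauli matrices $\mathsf X,\mathsf Z$ and $a=(t-1)/\sqrt{t^2+t+1}$, let
$$\rho_0=\tfrac12(I+a\mathsf Z),\qquad\rho_\pm=\tfrac12\Big(I-\tfrac a2\mathsf Z\pm\tfrac{\sqrt3a}2\mathsf X\Big).$$
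These states form a three-symbol isoclinic mechanism in the sense of [7]. For $x\neq y$, the matrix $\rho_x^{-1}\rho_y$ has determinant $1$ and trace $t+1/t$, so $\rho_y\le t\rho_x$.

These inequalities survive the replacement $\tilde\rho_x=H\rho_xH$ for any positive diagonal $H$. Choose $H$ so that $\tilde\rho_Q=\mathrm{diag}(\alpha_+^{-2/3},\alpha_-^{-2/3})$, where
$$\alpha_\pm=\frac{1\mp(2-3\mu)a}{1\pm(1-3\mu)a},\qquad\text{and put}\qquad\omega=\frac{3a^2}{J_0(1-(1-3\mu)^2a^2)}.$$
The formulas below show that $\alpha_\pm>0$. With $\chi=\alpha_+^{1/3}+\alpha_-^{1/3}$, substitution gives
$$\mathrm{Tr}\,\tilde\rho_\ell=J_0\chi,\qquad g^{\rm W}_{\tilde\rho_Q}(\tilde\rho_s)=8J_0\omega/\chi^2 .$$
We claim that the second number is larger, that is, $\chi<2\omega^{1/3}$. For positive $x,y,z$, the expression $z^3-x^3-y^3-3xyz$ has the sign of $z-x-y$. The claim is therefore equivalent to
$$8\omega-\alpha_+-\alpha_->6(\alpha_+\alpha_-\omega)^{1/3}.\tag{7}$$

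If $t\le2$, put $\theta=(t-1)^2/t$. Then $\omega=1$, $\alpha_++\alpha_-=2+2\theta$, and $\alpha_+\alpha_-=1-\theta$. So (7) reads $1-\theta/3>(1-\theta)^{1/3}$, which holds by strict concavity.

If $t\ge2$, put $N=t^2+4t-4$. Then
$$\omega=\frac{t(t+2)}N,\qquad\alpha_++\alpha_-=\frac{2(t^2+2t+4)}N,\qquad\alpha_+\alpha_-=\frac{t^2}N.$$
With $y=t+2\le2t$, inequality (7) reads $(y-\frac4{3t})^3>y^3-8y$. This holds because the left side exceeds $y^3-4y^2/t$.

*Normalization.* The four equality points of (6) span $\mathbb R^3$, and their sum is a multiple of $(1,1,1)$. So for small $\lambda>0$, we can complete $\lambda\tilde\rho$ to a mechanism $T$ by adding four classical outputs proportional to these points. Since $g^{\rm W}$ is homogeneous and additive over direct sums,
$$g^{\rm W}_{T_Q}(T_s)>\mathrm{Tr}\,T_\ell=J_0 .$$

Perturb $Q$ slightly so that it has full support. The strict gap remains, because privacy makes the relative change of $q_Q$ uniformly small. Let $P=Q+\delta s$ with $\delta\to0$. Classical likelihood ratios are uniformly $1+O(\delta)$. Thus, uniformly in $q$,
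$$D(q_P\|q_Q)=\tfrac{\delta^2}2g_{q_Q}(q_s)+o(\delta^2),\qquad C(q_P,q_Q)=\tfrac{\delta^2}8g_{q_Q}(q_s)+o(\delta^2).$$
For the fixed mechanism $T$, Lemma 1 and the choice $\alpha=1/2$ give
$$D(T_P\|T_Q)\ge\tfrac{\delta^2}2g^{\rm W}_{T_Q}(T_s)+o(\delta^2),\qquad C(T_P,T_Q)\ge\tfrac{\delta^2}8g^{\rm W}_{T_Q}(T_s)+o(\delta^2).$$
Both advantages follow for small $\delta$. ∎

## VIII. Proofs of Propositions

### A. Proof of Lemma 1

Let $L(u)=u\log u$. The second derivative of $\phi(\lambda)=\mathrm{Tr}L(\sigma+\lambda(\rho-\sigma))$ is $J(\lambda)$. Taylor's formula gives the expression for $D$.

Put $\Lambda(X,Y)=\mathrm{Tr}[L(X+Y)-L(X)-L(Y)]$ and $X_u=X(X+u)^{-1}$. The identity $(X+u)(Y+u)-XY=u(X+Y+u)$ gives
$$\Lambda(X,Y)=-\int_0^\infty\log\det(I-X_uY_u)\,du=\int_0^\infty\sum_{n\ge1}\frac{\mathrm{Tr}(X_uY_u)^n}n\,du .$$
The Lieb–Thirring inequality states that $\mathrm{Tr}(X_uY_u)^n\le\mathrm{Tr}X_u^nY_u^n$. In terms of eigenvalues and eigenvectors, it follows that
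$$\Lambda(X,Y)\le\sum_{j,l}|\langle x_j|y_l\rangle|^2\Lambda(x_j,y_l).$$

For scalars, homogeneity gives $\int_0^\infty\Lambda(x,ry)r^{\alpha-2}dr=c_\alpha x^\alpha y^{1-\alpha}$ with $0<c_\alpha<\infty$. Hence
$$1-\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}\le c_\alpha^{-1}\int_0^\infty[\Lambda(1,r)-\Lambda(\rho,r\sigma)]\,r^{\alpha-2}dr,$$
with equality for commuting states. With $\lambda=1/(1+r)$, the bracket equals $(1+r)[\lambda\phi(1)+(1-\lambda)\phi(0)-\phi(\lambda)]$. This is an integral of $\phi''=J$ against a nonnegative kernel. ∎

### B. Proof of Proposition 6

Drop the index $j$. The projection $\Phi_x$ is orthogonal to $\Phi_y$ because $x$ and $y$ conflict. It is orthogonal to $\Phi_{x'}$ because their columns differ. The matrix
$$T^*_s=(t-1)B\big((1+\eta)\Phi_x-\Phi_y-\eta\Phi_{x'}\big)$$
commutes with $T_0^*$, and $T_0^*=B$ on its support. Measure in a common eigenbasis of these two matrices. Then
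$$g_{q_0'}(q_s')\ge(t-1)^2p\big((1+\eta)^2+1\big)\ge2p(t-1)^2(1+\eta).$$
Privacy gives $q'_{\hat\pi}\le(1+\gamma t)q_0'$. On the other hand, $g_{q_{\hat\pi}}(q_s)\le2p(t-1)^2$, since every entry of $q_{\hat\pi}$ is at least $p$. The ratio is thus at least $(1+\eta)/(1+\eta/3)\ge1+\eta/2$. ∎

### C. Approximate relations

We use standard tools for approximate representations (cf. [18], [19]). Let $\xi$ be Hermitian, and write $X\approx Y$ for $\|X-Y\|_2=O(\varrho)$, where $\varrho$ is called the accuracy. Let $X_1,\dots,X_n$ be Hermitian, with bounded operator norms and $X_j\xi\approx\xi X_j$. A polynomial relation $f=0$ *holds approximately* if $f(X)\xi\approx0$.

Every word in the $X_j$ approximately commutes with $\xi$. Hence approximate relations may be added, multiplied on either side by polynomials, and replaced by their adjoints. Each such step changes only the constant.

*Rounding.* Suppose that $\sum_jX_j=I$ and that $X_jX_l=\delta_{jl}X_j$ holds approximately. Let $U=\sum_jjX_j$. Round the eigenvalues of $U$ to the nearest element of $\{1,\dots,n\}$, and let $(R_j)$ be the resulting PVM. From $(U-j)X_j\xi\approx0$ we get $(I-R_j)X_j\xi\approx0$. Therefore
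$$R_j\xi=\sum_lR_jX_l\xi\approx X_j\xi,\qquad R_j\xi\approx\xi R_j.\tag{8}$$

### D. Proof of Proposition 7

Identify the symbols of $c$ with their rows. The letters $a,b$ denote the $k=13$ nonzero rows. Until $t_0$ is fixed, all implied constants are absolute.

*Step 1: Inverting randomized response.* Define Hermitian matrices
$$w_z=\frac{M_z-p\sum_yM_y}{t-1},\qquad W_z=\sum_{y\ne z}w_y .$$
Then $M_z=W_z+tw_z$ and $\langle w_z,I\rangle=p$. Consequently
$$\Gamma_c=(k-1)\sum_a\langle w_a,I-w_a\rangle+\sum_{a\ne b}\langle w_a,w_b\rangle .\tag{9}$$

For $y\ne z$ we have $tM_y-M_z=(t-1)(W_z+tw_y)$. Privacy therefore gives
$$w_y\ge-W_z/t\qquad(y\ne z).\tag{10}$$
Summing over $y\neq z$ shows that $W_z\ge0$. Since $M_0=I$,
$$I-w_a=W_a+(t-1)w_0\ge W_a/t\ge0,$$
$$W_a=\sum_{b\ne a}w_b+\frac{I-W_0}t=\Big(1-\frac1t\Big)\sum_{b\ne a}w_b+\frac{I-w_a}t.\tag{11}$$
Thus $W_z\le kI$ for all $z$. Put $\theta=2k/t$ and assume $\theta\le1/2$. The spectrum of each $w_a$ lies in $[-\theta/2,1]$.

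*Step 2: Passing to positive matrices.* Write $u=h(u)+e(u)$, where
$$h(u)=\frac{(1+\theta)u^2}{u+\theta},\qquad e(u)=\frac{\theta u(1-u)}{u+\theta}.$$
From $1-h(u)=(1-u)((1+\theta)u+\theta)/(u+\theta)$ we obtain, on $[-\theta/2,1]$,
$$0\le h\le1,\qquad e^2\le4\theta\,h(1-h),\qquad|e|\le2\theta(1-h).\tag{12}$$

Let $h_a=h(w_a)$ and $e_a=e(w_a)$. Let $\Gamma'$ be the right side of (9) with $h_a$ in place of $w_a$. All its terms are nonnegative. Moreover,
$$\langle h_a,I-h_a\rangle=\mathrm{Tr}\,\xi^2(h_a-h_a^2)+\tfrac12\|[h_a,\xi]\|_2^2,\qquad\|h_a\xi h_b\|_2^2\le\langle h_a,h_b\rangle .$$
So the $h_a$, together with $I-\sum_ah_a$, satisfy the PVM relations to accuracy $\sqrt{\Gamma'}$. Let $(R_z)$ be the PVM from (8).

By (12), $\|e_a\xi\|_2^2=O(\theta\Gamma')$. We also have
$$\langle I-h_a,R_a\rangle+\langle h_a,I-R_a\rangle=\langle h_a-R_a,h_a-R_a\rangle+\langle h_a,I-h_a\rangle+\langle R_a,I-R_a\rangle=O(\Gamma').\tag{13}$$
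Both terms on the left are nonnegative. With (12), this gives $\langle e_a,R_a\rangle=O(\theta\Gamma')$.

*Step 3: The linear terms.* Expanding (9) gives
$$\Gamma_c=\Gamma'+\sum_a\Big\langle e_a,(k-1)(I-2h_a)+2\sum_{b\ne a}h_b\Big\rangle+O(\theta\Gamma').$$
Replacing each $h_b$ by $R_b$ costs $O(\sqrt\theta\,\Gamma')$. With $\Sigma_z=\sum_{a\ne z}\langle e_a,R_z\rangle$, we get
$$\Gamma_c=\Gamma'+(k-1)\Sigma_0+(k+1)\sum_b\Sigma_b+O(\sqrt\theta\,\Gamma').\tag{14}$$
By (11) and (13),
$$\langle W_z,R_z\rangle=\lambda_z\Sigma_z+O(\Gamma'),\qquad\lambda_0=1,\quad\lambda_b=1-1/t.\tag{15}$$

The function $f(u)=\theta u/(u+\theta)$ is operator monotone on $(-\theta,\infty)$, and $e=f-\frac\theta{1+\theta}h$. For $a\ne z$, inequality (10) gives
$$e_a\ge f(-W_z/t)-\theta h_a\ge-\frac2tW_z-\theta h_a .$$
Pairing with $R_z$ and summing over $a$ yields $\Sigma_z\ge-\theta\langle W_z,R_z\rangle-O(\theta\Gamma')$. By (15), $\Sigma_z\ge-O(\theta\Gamma')$.

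Equation (14) now gives $\Gamma_c\ge(1-O(\sqrt\theta))\Gamma'$. Fix $t_0$ so that $\Gamma_c\ge\Gamma'/2$ for all $t\ge t_0$.

*Step 4: The estimates (5).* The first estimate is (8). For the second, note that $M_x=\sum_zq_x(z)w_z/p$. We have $w_a\xi\approx R_a\xi$ and $tw_0\xi=(I-\sum_aw_a)\xi\approx R_0\xi$, which gives the claim.

For the third, (14) and the lower bounds on all $\Sigma_z$ give $\Sigma_z=O(\Gamma_c)$. Hence $\langle W_z,R_z\rangle=O(\Gamma_c)$. The numbers $\langle w_y,R_z\rangle$, $y\ne z$, sum to this value. By (10), each is at least $-\langle W_z,R_z\rangle/t$. So each is $O(\Gamma_c)$.

Since $\langle w_z,I\rangle=p$, it follows that $\langle w_z,R_z\rangle=p+O(\Gamma_c)$. Thus $\langle M_x,R_z\rangle=q_x(z)+O(\Gamma_c)$. Finally, all the constructions above preserve diagonal matrices. ∎

### E. Proof of Proposition 8

By (5), in every context,
$$M_1\xi\approx\big(I+(t-1)R_{c,1}-(1-1/t)R_{c,0}\big)\xi$$
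to accuracy $\sqrt\Gamma$. Both $R_{c,0}$ and $R_{c,1}$ are fixed polynomials in the matrix in parentheses. Hence
$$\|(R_{c,z}-R_{c',z})\xi\|_2^2=O(\Gamma)\qquad(z=0,1).\tag{16}$$
For conflicting ordinary symbols, $R_xR_y\xi\approx R_x\xi R_y\approx0$ to accuracy $\sqrt\Delta$.

In Steps 1 and 2, equalities are algebraic consequences of these relations. They therefore hold approximately, to accuracy $\sqrt\Delta$.

*Step 1: Separating rows from columns.* For contexts $c,c'$ of different types, put
$$\Theta_{cc'}=\sum_zR_{c,z}R_{c',z},\qquad\Pi_{cc'}=\sum R_xR_y ,$$
where the second sum is over ordinary $x\in c$ and $y\in c'$ in the same column. Symbols of different types cannot share both a row and a column. All products that appear in neither sum vanish, so $\Theta_{cc'}+\Pi_{cc'}=I$.

Let $c,c',c''$ have distinct types $\tau,\tau',\tau''$. Take ordinary $x\in c$, $y\in c'$, $v\in c''$, where $x,y$ share a row and $y,v$ share a column. Then $x$ and $v$ share neither, so
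$$0=R_xR_v=\sum_zR_xR_{c',z}R_v .$$
Apart from $y$, a symbol of $c'$ can contribute only if it shares the column of $x$ and the row of $v$. That requires $b_x+b_v=\tau+\tau'$. But the existence of $y$ gives $b_x+b_v=\tau'+\tau''$, which is different. Therefore $R_xR_yR_v=0$, and so
$$\Theta_{cc'}R_{c',z}\Pi_{c'c''}=0\qquad\text{for all }z.\tag{17}$$

Sum (17) over $z$, and also use its adjoint with $c$ and $c''$ exchanged. This gives
$$\Pi_{cc'}=\Pi_{cc'}\Pi_{c'c''}=\Pi_{c'c''}.$$
There are four types, so two applications of this identity change either index of $\Pi_{cc'}$ to any other permitted context. Hence all $\Pi_{cc'}$ equal one element $\Pi$. It satisfies $\Pi^2=\Pi=\Pi^\dagger$, because $\Pi_{cc'}^\dagger=\Pi_{c'c}$. By (17) and its adjoint, $\Pi$ commutes with every $R_{c,z}$.

*Step 2: A coloring on the range of $\Pi$.* Put $E_{c,a}=\sum_bR_{c,(a,b)}$, and add $R_{c,0}+R_{c,1}$ to the element with $a=0$. These are exact PVMs, and the added projections annihilate $\Pi$.

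Let $c=(i,\tau)$ and $c'=(j,\tau')$ with $\tau\ne\tau'$. Suppose that $i=j$ and $a\ne a'$, or that $ij\in\mathcal E$ and $a=a'$. Then $E_{c,a}\Pi_{cc'}E_{c',a'}$ is a sum over conflicting pairs, so it vanishes.

The first case shows that $E_{(i,\tau),a}\Pi$ does not depend on $\tau$. With $E_{i,a}=E_{(i,0),a}$, the second case then gives $E_{i,a}E_{j,a}\Pi=0$ on every edge.

*Step 3: The range of $\Pi$ has little weight.* Fix one of the matrices $\Pi_{cc'}$ as $\Pi$, and let $\zeta=\Pi\xi\Pi^\dagger\approx\Pi\xi$. Then $\zeta$ is Hermitian, and
$$\|[E_{i,a},\zeta]\|_2=O(\sqrt\Delta),\qquad\|E_{i,a}E_{j,a}\zeta\|_2=O(\sqrt\Delta)\quad(ij\in\mathcal E).$$
We claim that $\|\zeta\|_2=O(\sqrt\Delta)$.

If $T$ is classical, the $E_{i,a}$ are diagonal. Since $G$ has no classical coloring, $\sum_{ij\in\mathcal E}\sum_aE_{i,a}E_{j,a}\ge I$, and the claim follows.

Otherwise we use Connes' spectral averaging argument, as in [18], [19]. We may assume that $\zeta\ne0$ and $\varrho:=\sqrt\Delta/\|\zeta\|_2\le1$. Let $Z_\lambda$ be the spectral projection of $\zeta^2$ on $(\lambda,\infty)$, so that $\int_0^\infty Z_\lambda\,d\lambda=\zeta^2$. In an eigenbasis of $\zeta$, each projection $E$ satisfies
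$$\int_0^\infty\|[E,Z_\lambda]\|_2^2\,d\lambda=\sum_{j,l}|E_{jl}|^2|\zeta_j^2-\zeta_l^2|\le2\|\zeta\|_2\|[E,\zeta]\|_2 .$$
By averaging, some nonzero $Z=Z_\lambda$ has
$$\sum_{i,a}\|[E_{i,a},Z]\|_2^2+\sum_{ij\in\mathcal E}\sum_a\|E_{i,a}E_{j,a}Z\|_2^2=O(\varrho\,\mathrm{Tr}Z).$$
Round the matrices $ZE_{i,a}Z$ on the range of $Z$, using (8) with $Z$ in place of $\xi$. This gives an assignment of error $O(\varrho)$ and dimension at most that of $T$. Its error is at least $\kappa$, so $\varrho=\Omega(1)$, as claimed.

Thus $\Pi=0$, and hence $\Theta_{cc'}=I$, hold approximately. So does
$$R_{c,z}=R_{c,z}\Theta_{cc'}=\Theta_{cc'}R_{c',z}=R_{c',z}.$$
Contexts of the same type are compared through a context of another type. ∎

### F. Proof of Proposition 9

For $x\in c$, let $\bar M_x=\sum_z(q_x(z)/q_0(z))R_{c,z}$ and $N_x=M_x-\bar M_x$. For the special symbols we use a fixed context $c_0$. By (5),
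$$\langle R_{c,z},R_{c,z'}\rangle=\delta_{zz'}q_0(z)+O(\Gamma),\qquad\|N_x\xi\|_2^2=O(\Gamma),\qquad\langle N_x,R_{c,z}\rangle=O(\Gamma).$$
Proposition 8 then gives, for every context $c'$,
$$\langle N_x,R_{c',z}\rangle=O(\sqrt{\Gamma\Delta}).\tag{18}$$

*Step 1: Some pair loses $\Omega(\Delta)$.* Let $x\in c$ and $y\in c'$ be conflicting ordinary symbols with $c\ne c'$. Then
$$\bar M_x-\bar M_y=(t-1)(R_x-R_y)-(1-1/t)(R_{c,0}-R_{c',0}).$$
By (16), $\langle R_x,R_{c',0}\rangle=\|R_x\xi R_{c',0}\|_2^2=O(\Gamma)$, and likewise for $y$. Together with (18), this gives
$$F(\mathbf e_x-\mathbf e_y)=-2(t-1)^2\langle R_x,R_y\rangle+O(\sqrt{\Gamma\Delta}).$$
The sum over these pairs is at most $-\nu+O(\Gamma)$. The sum over pairs within contexts is exactly $-(t-1)^2\Gamma$. Adding a large multiple of the second sum to the first gives a number at most $-\Delta$. Hence some $j$ satisfies
$$F(\mathbf e_{x_j}-\mathbf e_{y_j})\le-\Omega(\Delta).\tag{19}$$

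*Step 2: No direction gains more than $O(\Delta)$.* Write $R_z=R_{c_0,z}$. For $z\ne z'$, Proposition 8 gives $\langle R_z,R_{c,z'}\rangle=\|R_z\xi R_{c,z'}\|_2^2=O(\Delta)$. With (18), it follows that the three quantities in (5) are $O(\Delta)$ for this single PVM and for *all* symbols $x$.

Let $r\in\mathbb R^{\mathcal X}$ and $K=\sum_z(q_r(z)/q_0(z))R_z$. The identity
$$\langle M_r,M_r\rangle=\langle M_r-K,M_r-K\rangle+2\langle K,M_r\rangle-\langle K,K\rangle$$
shows that
$$|F(r)|=O(\Delta\|r\|^2).\tag{20}$$

Next let $\pi$ be a distribution, and take instead $K=\sum_z(q_r(z)/q_\pi(z))R_z$. Then
$$\mathrm{Tr}(T_rT_\pi^{-1}T_r)=\|T_\pi^{-1/2}\xi\,(M_r\xi-M_\pi\xi K)\|_2^2+2\mathrm{Tr}(KT_r)-\mathrm{Tr}(K^2T_\pi).$$
The operator norm of $T_\pi^{-1/2}\xi$ is at most $\sqrt t$. So the first term is $O(\Delta\|r\|^2)$, by the first two estimates in (5). The third estimate evaluates the remaining terms. With (1), we obtain
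$$g_{T_\pi}(T_r)\le g_{q_\pi}(q_r)+O(\Delta\|r\|^2).\tag{21}$$

*Step 3: The exact comparison.* Let $s=s_j$, with $j$ from (19). On one context, $q$ is an invertible matrix with bounded inverse. So there is a vector $r$ with $\|r\|=O(1)$ and
$$q_r(z)=q_s(z)\,q_\pi(z)/q_{\hat\pi}(z)\qquad\text{for all }z.$$
By (2),
$$g_{T_{\hat\pi}}(T_s)\le\frac{g_{T_0}(T_{s-\gamma r})}{1-\gamma}+\gamma\,g_{T_\pi}(T_r).$$
Our choice of $r$ makes this an equality when $T$ is replaced by $q$. Subtracting the two, and using (1) and (21), gives
$$g_{T_{\hat\pi}}(T_s)-g_{q_{\hat\pi}}(q_s)\le\frac{F(s-\gamma r)}{1-\gamma}+O(\gamma\Delta).$$

The vector $s-\gamma r$ is within $O(\eta)$ of $\mathbf e_{x_j}-\mathbf e_{y_j}$. Since $F$ is a quadratic form, (19) and (20) bound the right side by $-\Omega(\Delta)+O(\eta\Delta)$. The constants are computable and independent of $T$ and $\pi$. We can thus compute an $\eta$ for which this bound is never positive. ∎

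## IX. Conclusion & Discussions

We showed that the existence of a quantum advantage in private hypothesis testing is undecidable, although the data and the hypotheses are classical. No quantum version of the extremal-mechanism theorem can therefore reduce the general PUT to a computable optimization. We also showed that an advantage occurs at every privacy level for two simple hypotheses on three symbols.

The results have limits. The constant $\epsilon_0$ from our proof is large, and we do not know whether Theorem 3 holds for every $\epsilon>0$. The gap $\beta$ shrinks with the instance, so coarse approximations of the PUT are not excluded. Neither are exact solutions for structured hypotheses, such as those of [1]. It also remains open whether the quantum PUT is computable for two simple hypotheses.
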